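# A Short Proof of the Consistency of the PC Algorithm from Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biswas and Mukherjee showed that the PC algorithm recovers the equivalence class of a causal directed acyclic graph (DAG) from a stationary mixing time series. Their argument imports limit theorems for sample correlations and a perturbation analysis of kernel operators. In this paper, we give a direct proof whose only probabilistic ingredient is the variance of an average. For the partial correlation test, it yields the full theorem with no condition on the mixing rate. For the Hilbert-Schmidt test, a change of coordinates replaces the perturbation analysis and widens the range of the regularization constant from $n^{-1/3}\ll\epsilon_n\ll1$ to $n^{-1/2}\ll\epsilon_n\ll1$. That test needs two hypotheses which the original statement omits, and we show by examples that the statement fails without either one. Strongly mixing processes and the Time-Aware PC algorithm are covered by the same argument.

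## 1 Introduction

The PC algorithm [1] estimates the Markov equivalence class of a DAG through a sequence of conditional independence tests. Its consistency from independent and identically distributed (i.i.d.) samples is classical [1, 2]. In many applications, however, the samples are successive values of one time series.

Biswas and Mukherjee [3] studied this setting for a fixed number of variables, assuming that each pair of coordinates mixes sufficiently fast. They considered two tests, based on partial correlations for Gaussian data and on the Hilbert-Schmidt criterion of Fukumizu et al. [4] otherwise. They also treated the Time-Aware PC algorithm [5], and the same tests were later used for the CITS algorithm [6]. Their proof rests on two outside analyses. The first is Masry's asymptotic theory of the sample correlation coefficient under mixing [7]. The second is the proof of Theorem 5 in [4], which, following [8], perturbs the inverse square root of an empirical covariance operator and loses a factor $\epsilon_n^{-3/2}$.

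In this paper we dispense with both. Expanding the square of an average shows that sample covariances converge in any separable Hilbert space, and the Gaussian case follows by continuity. For the kernel statistic, we normalize by the *population* covariance. The statistic then becomes a sum of traces of products in which every factor converges. No square root of a random operator appears, and the loss is only $\epsilon_n^{-1}$.

We obtain the general consistency theorem of [3] (Theorems 3.1 and 3.2 there) and its Gaussian case in full, the latter under fewer assumptions. The kernel case cannot be proved as printed, because it is false (Appendix A). We prove it after restoring the Hilbert-Schmidt hypothesis of the theorem in [4] on which it relies, and requiring the coordinates to mix jointly. We also show that a small change to the statistic removes the first of these conditions.

The tools have precedents. The reduction to finitely many tests is standard [1, 2, 3], as is the variance computation. Covariance operators of ergodic and mixing processes are studied in depth in [9]. Normalizing by the regularized population covariance is a familiar device in kernel ridge regression [10], and the operator $M_{AB}$ below occurs in the analysis of an unconditional i.i.d. test in [11]. The range $\epsilon_n\gg n^{-1/2}$ is known for other kernel statistics of i.i.d. data [12, 13]. Our treatment of the regularization bias follows [4].

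## 2 The PC Algorithm and its Tests

Let $\boldsymbol X_1,\boldsymbol X_2,\ldots$ be a strictly stationary sequence in $\mathbb R^p$ with marginal law $P$, and let $(X_1,\ldots,X_p)\sim P$ be a generic observation. Write $[p]=\{1,\ldots,p\}$. A *triple* $(i,j|\boldsymbol k)$ consists of distinct $i,j\in[p]$ and a set $\boldsymbol k\subseteq[p]\setminus\{i,j\}$. The law $P$ is *faithful* to a DAG $G$ on $[p]$ if its conditional independences are exactly the d-separations of $G$.

### 2.1 The Population and Sample Algorithms

The PC algorithm starts from the complete graph and examines triples in order of increasing $|\boldsymbol k|$, with $\boldsymbol k$ drawn from the current neighbours of $i$. When told that $X_i\perp\!\!\!\perp X_j\mid X_{\boldsymbol k}$, it deletes the edge $i-j$ and records $\boldsymbol k$. It then orients $i-m-j$ as $i\to m\leftarrow j$ whenever $i,j$ are non-adjacent and $m$ is outside their recorded set, and finishes with Meek's rules.

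As in [3], we use the following deterministic fact [1, 14]. *If $P$ is faithful to $G$ and every query is answered correctly, the algorithm returns the skeleton $G_{skel}$ and the completed partially directed acyclic graph $G_{CPDAG}$ of $G$.*

The sample algorithm uses a statistic $\hat\mu_n$ and a threshold $\gamma$, and declares independence when $|\hat\mu_n(i,j|\boldsymbol k)|\le\gamma$. Its outputs are denoted by $\hat G_{skel,n}$ and $\hat G_{CPDAG,n}$.

### 2.2 The Gaussian Regime: Partial Correlations

For a positive definite $p\times p$ matrix $\Sigma$, let $\Omega$ be the inverse of its submatrix indexed by $\{i,j\}\cup\boldsymbol k$. Fisher's transform of the partial correlation is
$$z_{i,j|\boldsymbol k}(\Sigma)=\operatorname{artanh}\left(-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}\right).$$
This is a continuous function on the open set of positive definite matrices.

In the Gaussian regime, $P$ is Gaussian with covariance $\Sigma$, which must be nonsingular for all these transforms to be finite. Then $z_{i,j|\boldsymbol k}(\Sigma)=0$ exactly when $X_i\perp\!\!\!\perp X_j\mid X_{\boldsymbol k}$. The test statistic is $z_{i,j|\boldsymbol k}(\hat\Sigma)$, where $\hat\Sigma$ is the sample covariance matrix.

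### 2.3 The Non-Gaussian Regime: The Kernel Statistic

Fix a triple and put $U=(X_i,X_{\boldsymbol k})$, $W=(X_j,X_{\boldsymbol k})$ and $Z=X_{\boldsymbol k}$. The letters $A,B$ range over $U,W,Z$.

Each $A$ carries a bounded measurable kernel $\kappa_A$, with separable reproducing kernel Hilbert space $\mathcal H_A$ and feature vector $\phi_A=\kappa_A(\cdot,A)$. Boundedness is automatic for characteristic kernels, since they embed every probability law [15]. If $\boldsymbol k=\emptyset$, take $\mathcal H_Z=\{0\}$. A bar denotes an average over $t=1,\ldots,n$. The population and sample covariance operators are
$$\Sigma_{AB}=\mathbb E[\phi_A\otimes\phi_B]-\mathbb E\phi_A\otimes\mathbb E\phi_B,\qquad \hat\Sigma_{AB}=\overline{\phi_A\otimes\phi_B}-\bar\phi_A\otimes\bar\phi_B.$$

Define $L_A:\mathcal H_A\to L^2(P)$ by $L_Af=f(A)-\mathbb Ef(A)$, so that $\Sigma_{AB}=L_A^*L_B$. Let $L_A=O_A\Sigma_{AA}^{1/2}$ be the polar decomposition. The normalized cross-covariance operator [16] is the contraction $V_{AB}=O_A^*O_B$. It satisfies
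$$\Sigma_{AB}=\Sigma_{AA}^{1/2}V_{AB}\Sigma_{BB}^{1/2},\qquad V_{AB}^*=V_{BA},\qquad V_{AB}=0\text{ on }\ker\Sigma_{BB}.\tag{1}$$

Let $K_A$ be the centered $n\times n$ Gram matrix of $A$, and let $R_A=K_A(K_A+n\epsilon_nI)^{-1}$. The dependence measure and the statistic used in [3, 4] are
$$H=\|V_{UW}-V_{UZ}V_{ZW}\|_{HS}^2,\qquad \hat H_n=\operatorname{Tr}[R_WR_U-2R_WR_UR_Z+R_WR_ZR_UR_Z].\tag{2}$$
We name two conditions on them.

- **(K.1)** For every triple, $H=0$ if and only if $X_i\perp\!\!\!\perp X_j\mid X_{\boldsymbol k}$.
- **(K.2)** For every triple, $V_{UW}$, $V_{UZ}$ and $V_{ZW}$ are Hilbert-Schmidt.

Condition (K.2) is the hypothesis of Theorem 5 in [4]. Condition (K.1) is taken for granted in [3]. It holds whenever each $\mathcal H_A$ is dense in $L^2$ of the law of $A$, as is the case for Gaussian kernels [17, Theorem 4.63]. Indeed, $O_AO_A^*$ is then the projection $Q_Af=\mathbb E[f\mid A]-\mathbb Ef$, and so
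$$H=\|Q_U(I-Q_Z)Q_W\|_{HS}^2=\|Q_UQ_W-Q_Z\|_{HS}^2.\tag{3}$$
This vanishes exactly when $\mathbb E[g(W)\mid U]=\mathbb E[g(W)\mid Z]$ for all square-integrable $g$.

## 3 Consistency from Dependent Samples

### 3.1 Reduction to the Tests

Let $\mu$ be a real function of triples that vanishes exactly at the conditional independences of $P$. Let $c>0$ be the smallest nonzero value of $|\mu|$, with $c=\infty$ if there is none. We call the PC algorithm *consistent* if, for every $\gamma\in(0,c)$,
$$\mathbb P\big(\hat G_{skel,n}=G_{skel}\text{ and }\hat G_{CPDAG,n}=G_{CPDAG}\big)\to1.$$
The threshold used in [3] is $\gamma=c/2$.

**Theorem 3.1.** If $P$ is faithful to $G$ and $\hat\mu_n\to\mu$ in probability at every triple, then the PC algorithm is consistent.

*Proof.* There are finitely many triples, so the event $\max|\hat\mu_n-\mu|<\min(\gamma,c-\gamma)$ has probability tending to $1$. On this event, $|\hat\mu_n|\le\gamma$ exactly when $\mu=0$. Hence every query is answered correctly. ∎

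### 3.2 Convergence of the Test Statistics

For $J\subseteq[p]$, write $\boldsymbol X_{tJ}=(X_{tj})_{j\in J}$. The $\rho$-mixing coefficient $\xi_J(h)$ is the supremum of $|\operatorname{corr}(F,F')|$ over $l\ge1$ and square-integrable functions $F$ of $(\boldsymbol X_{tJ})_{t\le l}$ and $F'$ of $(\boldsymbol X_{tJ})_{t\ge l+h}$. With $\xi_{ij}=\xi_{\{i,j\}}$, the assumptions of [3] are the following, for all $i,j\in[p]$.

- **(A.1)** $\xi_{ij}(h)\to0$.
- **(A.2)** $\mathbb EX_i^4<\infty$ and $\sum_h\xi_{ij}(h)<\infty$.
- **(A.3)** $\sqrt n\,\xi_{ij}(s_n)\to0$ for some integers $s_n\to\infty$ with $s_n=o(\sqrt n)$.
- **(A.4)** $P$ is faithful to $G$.

The Gaussian regime will need only (A.1) and (A.4). The kernel statistic depends on the joint law of more than two coordinates, and for it we replace (A.1)–(A.3) by the joint form of the summability in (A.2).

- **(A.5)** $\sum_h\xi_{[p]}(h)<\infty$.

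**Lemma 3.1.** Let $\phi_t=\phi(\boldsymbol X_{tJ})$ and $\psi_t=\psi(\boldsymbol X_{tJ})$ take values in separable Hilbert spaces and have finite fourth moments. Then their sample and population cross-covariances differ by $O_P(\eta_n)$ in Hilbert-Schmidt norm, where
$$\eta_n^2=\frac1n\Big(1+2\sum_{h=1}^{n-1}\xi_J(h)\Big).$$

*Proof.* Let $\zeta_t$ be any one of $\phi_t$, $\psi_t$ and $\phi_t\otimes\psi_t$, minus its mean. Apply the definition of $\xi_J$ to each coordinate of $\zeta_t$ in an orthonormal basis, and add. This gives
$$|\mathbb E\langle\zeta_t,\zeta_{t+h}\rangle|\le\xi_J(h)\,\mathbb E\|\zeta_1\|^2.\tag{4}$$
Therefore
$$\mathbb E\|\bar\zeta\|^2=n^{-2}\sum_{s,t\le n}\mathbb E\langle\zeta_s,\zeta_t\rangle\le\eta_n^2\,\mathbb E\|\zeta_1\|^2.$$
So each of the three averages in $\overline{\phi\otimes\psi}-\bar\phi\otimes\bar\psi$ is within $O_P(\eta_n)$ of its mean. Since $\eta_n$ is bounded, the lemma follows. ∎

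#### 3.2.1 The Gaussian Regime

**Theorem 3.2.** In the Gaussian regime, under (A.1) and (A.4), the PC algorithm with the partial correlation test is consistent.

*Proof.* Apply Lemma 3.1 with $J=\{i,j\}$, $\phi_t=X_{ti}$ and $\psi_t=X_{tj}$. By (A.1) and Cesàro averaging, $\eta_n\to0$. Hence $\hat\Sigma\to\Sigma$ in probability, entry by entry. By continuity, $z_{i,j|\boldsymbol k}(\hat\Sigma)\to z_{i,j|\boldsymbol k}(\Sigma)$ in probability, and Theorem 3.1 applies. ∎

**Remark 3.1.** If each pair process is merely ergodic, Birkhoff's theorem gives $\hat\Sigma\to\Sigma$ almost surely. The output is then almost surely correct for all large $n$. This covers stable VARMA processes and linear processes in the Gaussian regime, since they are functions of the shifts of an i.i.d. sequence.

#### 3.2.2 The Non-Gaussian Regime

Under (A.5), Lemma 3.1 with $J=[p]$ gives
$$\Delta_n:=\max_{A,B}\|\hat\Sigma_{AB}-\Sigma_{AB}\|_{HS}=O_P(n^{-1/2}).\tag{5}$$
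The next proof uses nothing else about the time series.

**Lemma 3.2.** Assume (A.5) and $n^{-1/2}\ll\epsilon_n\ll1$. At any triple for which $V_{UW}$, $V_{UZ}$ and $V_{ZW}$ are Hilbert-Schmidt, $\hat H_n\to H$ in probability.

*Proof.* Put $T_A=(\Sigma_{AA}+\epsilon_nI)^{-1/2}$, and define
$$N_A=T_A(\hat\Sigma_{AA}+\epsilon_nI)T_A,\qquad M_{AB}=T_A\hat\Sigma_{AB}T_B\quad(A\ne B).$$
Since $\|T_A\|\le\epsilon_n^{-1/2}$, we have
$$\|N_A-I\|\le\Delta_n/\epsilon_n,\qquad\|M_{AB}-T_A\Sigma_{AB}T_B\|_{HS}\le\Delta_n/\epsilon_n,\tag{6}$$
and $\Delta_n/\epsilon_n\to0$ in probability by (5).

Take orthonormal eigenbases of $\Sigma_{AA}$ and $\Sigma_{BB}$, with eigenvalues $\lambda_a$ and $\nu_b$. By (1), the $(a,b)$ entry of $T_A\Sigma_{AB}T_B$ is that of $V_{AB}$ multiplied by
$$\sqrt{\frac{\lambda_a\nu_b}{(\lambda_a+\epsilon_n)(\nu_b+\epsilon_n)}}\in[0,1].$$
This factor tends to $1$ unless $\lambda_a\nu_b=0$, in which case the entry of $V_{AB}$ is zero. The entries of $V_{AB}$ are square summable, so dominated convergence and (6) give, in probability,
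$$\|N_A^{-1}-I\|\to0,\qquad\|M_{AB}-V_{AB}\|_{HS}\to0.\tag{7}$$

It remains to write $\hat H_n$ in terms of these operators. Define $S_A:\mathcal H_A\to\mathbb R^n$ by $(S_Af)_t=n^{-1/2}\langle f,\phi_{A,t}-\bar\phi_A\rangle$. Then $K_A=nS_AS_A^*$ and $\hat\Sigma_{AB}=S_A^*S_B$, so
$$R_A=S_A(\hat\Sigma_{AA}+\epsilon_nI)^{-1}S_A^*=S_AT_AN_A^{-1}T_AS_A^*.$$
Let $A_1\cdots A_m$ be one of the words $WU$, $WUZ$, $WZUZ$ appearing in (2). Cyclically adjacent letters of these words are distinct. By cyclicity of the trace and (7),
$$\operatorname{Tr}[R_{A_1}\cdots R_{A_m}]=\operatorname{Tr}[N_{A_1}^{-1}M_{A_1A_2}\cdots N_{A_m}^{-1}M_{A_mA_1}]\ \xrightarrow{\ \mathbb P\ }\ \operatorname{Tr}[V_{A_1A_2}\cdots V_{A_mA_1}],$$
because the trace of a product of two or more operators is jointly continuous in Hilbert-Schmidt norm. Hence $\hat H_n$ converges in probability to
$$\operatorname{Tr}[V_{WU}V_{UW}-2V_{WU}V_{UZ}V_{ZW}+V_{WZ}V_{ZU}V_{UZ}V_{ZW}]=\|V_{UW}-V_{UZ}V_{ZW}\|_{HS}^2.\qquad∎$$

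**Theorem 3.3.** Assume (A.4), (A.5), (K.1), (K.2) and $n^{-1/2}\ll\epsilon_n\ll1$. Then the PC algorithm with the statistic $\hat H_n$ is consistent.

*Proof.* Combine Lemma 3.2 with Theorem 3.1. ∎

Condition (K.2) is restrictive. For Gaussian kernels, $\|V_{UZ}\|_{HS}^2=\operatorname{rank}Q_Z$, so when $p\ge3$ it forces $P$ to have finite support. Example A.2 shows that the statistic itself can fail when $Z$ is continuous. The proof above also supplies a remedy. Let $\tilde H_n$ be defined by (2), with $\epsilon_n$ replaced by $1$ in $R_U$ and $R_W$ but kept in $R_Z$.

**Corollary 3.1.** With $\tilde H_n$ in place of $\hat H_n$, Theorem 3.3 holds without (K.2).

*Proof.* Make the same replacement in $T_A$ and $N_A$ for $A=U,W$. The bounds (6) still hold once $\epsilon_n\le1$. For $A=U,W$, put $D_A=(\Sigma_{AA}+I)^{-1/2}\Sigma_{AA}^{1/2}$, which is Hilbert-Schmidt because $\operatorname{Tr}\Sigma_{AA}<\infty$. Put $D_Z=I$.

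For $A\ne B$, the operator $D_AV_{AB}D_B$ is then Hilbert-Schmidt, and the proof of Lemma 3.2 applies with it in place of $V_{AB}$. Thus, in probability,
$$\tilde H_n\to\tilde H:=\|D_U(V_{UW}-V_{UZ}V_{ZW})D_W\|_{HS}^2.$$
In the eigenbases, $D_U$ and $D_W$ multiply each nonzero entry of $V_{UW}-V_{UZ}V_{ZW}$ by a positive number. So $\tilde H=0$ exactly when $H=0$, and Theorem 3.1 applies with $\mu=\tilde H$. ∎

## 4 Strongly Mixing Processes

The strong mixing coefficient $\alpha_J(h)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $l\ge1$ and events $E$ determined by $(\boldsymbol X_{tJ})_{t\le l}$ and $E'$ determined by $(\boldsymbol X_{tJ})_{t\ge l+h}$. The corresponding assumptions are as follows.

- **(A.1)\*** $\alpha_{\{i,j\}}(h)\to0$ for all $i,j$.
- **(A.5)\*** $\sum_h\alpha_{[p]}(h)^{1-2/\delta}<\infty$ for some $\delta>2$.

We use Davydov's inequality [18]. For $\delta>2$ and real functions $F,F'$ of the past and future as above,
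$$|\operatorname{cov}(F,F')|\le12\,\alpha_J(h)^{1-2/\delta}\|F\|_\delta\|F'\|_\delta.$$
Its extension to Hilbert spaces is due to Dehling and Philipp [19]. We derive the form we need.

**Theorem 4.1.** Theorems 3.2 and 3.3 and Corollary 3.1 hold with (A.1)\* and (A.5)\* in place of (A.1) and (A.5), respectively.

*Proof.* Only (4) has to be replaced. In our applications $\zeta_t$ has moments of all orders, since $P$ is Gaussian or the kernels are bounded. In the Gaussian case, fix any $\delta>2$.

Suppose first that $\zeta_t\in\mathbb R^m$, and let $g$ be an independent standard Gaussian vector. Then $\langle x,y\rangle=\mathbb E_g[\langle g,x\rangle\langle g,y\rangle]$. Davydov's inequality for fixed $g$, followed by Jensen's inequality, gives
$$|\mathbb E\langle\zeta_t,\zeta_{t+h}\rangle|\le12\,\alpha_J(h)^{1-2/\delta}\,\mathbb E_g\|\langle g,\zeta_1\rangle\|_\delta^2\le12\,\alpha_J(h)^{1-2/\delta}\big(\mathbb E|g_1|^\delta\,\mathbb E\|\zeta_1\|^\delta\big)^{2/\delta}.$$
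The constant does not depend on $m$, so the bound passes to separable Hilbert spaces by projection. Hence the conclusion of Lemma 3.1 holds with $\alpha_J^{1-2/\delta}$ in place of $\xi_J$. ∎

## 5 Extension to Time-Aware PC

Fix integers $\tau,r\ge1$ and form the windows
$$\boldsymbol\chi_t=(\boldsymbol X_{(t-1)r+1},\ldots,\boldsymbol X_{(t-1)r+\tau}),\qquad1\le t\le n':=\lfloor(n-\tau)/r\rfloor+1.$$
The Time-Aware PC algorithm runs PC on these vectors. It then forms the *rolled graph* on $[p]$, which has an edge $u\to v$ when the output has an edge $(u,s)\to(v,s')$ with $s\le s'$.

**Theorem 5.1.** In any of Theorems 3.2, 3.3 and 4.1 and Corollary 3.1, impose the mixing assumption on $\boldsymbol X_t$ and the other assumptions on $\boldsymbol\chi_t$, with sample size $n'$. Then the Time-Aware PC algorithm recovers the CPDAG of $\boldsymbol\chi_1$ and its rolled graph with probability tending to $1$.

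*Proof.* The sequence $\boldsymbol\chi_t$ is strictly stationary. A set $J'$ of its coordinates involves a set $J\subseteq[p]$ of variables with $|J|\le|J'|$. Windows whose indices differ by $h\ge\tau$ are separated in time by $hr-\tau+1\ge h-\tau+1$. Hence
$$\xi^{\boldsymbol\chi}_{J'}(h)\le\xi_J(h-\tau+1),$$
and likewise for $\alpha$. Each mixing assumption therefore passes to $\boldsymbol\chi_t$, and the corresponding result applies. The rolled graph is a function of the CPDAG. ∎

## 6 Conclusion

For a fixed number of variables, consistency of the PC algorithm from a time series comes down to convergence of sample covariances. The partial correlation test needs only convergence, so pairwise mixing at any rate is enough. The kernel test needs an error of smaller order than $\epsilon_n$, which summable joint mixing provides. One variance computation supplies both, for the PC algorithm and for its time-aware version.

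## Appendix A: Two Counterexamples for the Kernel Statistic

This appendix is not used in the proofs above. It shows that Theorem 3.3 fails if (A.5) is replaced by (A.1)–(A.3), or if (K.2) is dropped. Both examples satisfy (A.1)–(A.4), so each contradicts Lemma 3.4 of [3] as printed.

We take $p=3$, the Gaussian kernel $e^{-\|x-y\|^2}$, and a law faithful to $1\to2\to3$. In each example, with probability tending to $1$,
$$\hat H_n(1,3|2)>\hat H_n(1,3|\emptyset).\tag{8}$$
On this event the output is wrong for every threshold. If $\gamma<\hat H_n(1,3|\emptyset)$, the false edge $1-3$ survives. Otherwise it is deleted with the empty set recorded, and the output either lacks a true edge or contains $1\to2\leftarrow3$.

We will use one formula. If $Z$ has finite support and $X_i,X_j$ are signs that are nondegenerate given $Z$, then
$$H=\sum_z\operatorname{corr}(X_i,X_j\mid Z=z)^2.\tag{9}$$
Indeed, (3) equals $\|(Q_U-Q_Z)(Q_W-Q_Z)\|_{HS}^2$. The first factor projects onto the span of the orthogonal functions $\mathbf 1\{Z=z\}(X_i-\mathbb E[X_i\mid Z=z])$, and the second onto the analogous span for $X_j$.

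**Example A.1 (Pairwise mixing is not enough).** For $\theta=\pm1$, define a law on $\{\pm1\}^3$ by
$$P_\theta(x)=\tfrac18\left[\big(1+\tfrac12x_1x_2\big)\big(1+\tfrac12x_2x_3\big)+\tfrac\theta4x_1x_2x_3\right].$$
Choose $\theta$ once by a fair coin, and then draw the $\boldsymbol X_t$ i.i.d. from $P_\theta$. This sequence is strictly stationary. The bivariate marginals of $P_\theta$ do not depend on $\theta$, so every pair process is i.i.d. and (A.1)–(A.3) hold. Condition (K.2) holds because the support is finite.

The marginal $P=(P_1+P_{-1})/2$ is a Markov chain. All pairs are correlated, and $\operatorname{cov}(X_1,X_2\mid X_3)=\operatorname{cov}(X_2,X_3\mid X_1)=3/8$. So $P$ is faithful to $1\to2\to3$.

Under $P_\theta$, however, $\operatorname{corr}(X_1,X_3\mid X_2)=\theta X_2/3$ and $\operatorname{corr}(X_1,X_3)=1/4$. Applying Lemma 3.2 and (9) conditionally on $\theta$ gives
$$\hat H_n(1,3|2)\to\tfrac29,\qquad\hat H_n(1,3|\emptyset)\to\tfrac1{16}$$
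in probability, which proves (8).

**Example A.2 (Condition (K.2) is needed even for i.i.d. data).** Let $X_2$ be standard Gaussian. Given $X_2$, let $X_1$ and $X_3$ be independent signs with mean $\operatorname{sign}(X_2)/3$. Then $\operatorname{corr}(X_1,X_3)=1/9$, and each of $X_1,X_3$ depends on $X_2$ whether or not the other is given. So the law is faithful to $1\to2\to3$. For i.i.d. samples, Lemma 3.2 and (9) give $\hat H_n(1,3|\emptyset)\to1/81$ in probability.

Now consider the triple $(1,3|2)$. On $\{\pm1\}$, the kernel $e^{-(x-y)^2}-\frac12$ is positive semidefinite. The Schur product theorem therefore gives $K_U,K_W\succeq\frac12K_Z$. Since $x\mapsto x/(x+n\epsilon_n)$ is operator monotone,
$$R_U,R_W\succeq K_Z(K_Z+2n\epsilon_nI)^{-1}\succeq\tfrac12R_Z.$$
It follows that
$$\hat H_n(1,3|2)=\operatorname{Tr}[R_W(I-R_Z)R_U(I-R_Z)]\ge\tfrac14\operatorname{Tr}[R_Z^2(I-R_Z)^2].$$

The operator $\Sigma_{ZZ}$ has infinite rank, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ tending to $0$. Take $\epsilon_n=\lambda_{m_n}$, where $m_n\to\infty$ slowly enough that $n^{-1/3}\ll\epsilon_n\ll1$. By Weyl's inequality and (5), the $m_n$-th eigenvalue of $\hat\Sigma_{ZZ}$ is $\epsilon_n(1+o_P(1))$. The nonzero eigenvalues of $\hat\Sigma_{ZZ}$ and $K_Z/n$ coincide, so $R_Z$ has an eigenvalue $\frac12+o_P(1)$. Hence
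$$\hat H_n(1,3|2)\ge\tfrac1{64}-o_P(1),$$
although $H(1,3|2)=0$. Since $1/64>1/81$, this proves (8).
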